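# A Short Proof of the Quantum-Classical Separation in Distribution Transport via Block Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether two probability distributions lie in the same phase can depend on whether the local dynamics joining them is classical or quantum. Hu and Gao showed this with two distributions on a chain. A constant-depth unitary circuit converts one exactly into the other, while classical circuits of sublinear range err by at least $1/64$ in total variation. We give a short proof for the same distributions and the same classical circuits. We run a classical sampler twice and swap local blocks of randomness between the runs. A comparison of two coefficients shows that, when the runs output complementary questions, at least two of the $32$ swaps produce a forbidden output. This count raises the bound to $1/32$, which is optimal. Swapping also proves the general nonlocal-game transport theorem of Hu and Gao.

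## I. Introduction

Phases of many-body systems are classified by asking which states local dynamics can connect. Local reversibility carries this classification over to mixed states [1] and to the data distributions of diffusion models [2]. A probability distribution is also a diagonal density matrix, so it can be moved by either classical or quantum circuits. Do the two kinds of circuit define the same phases?

Hu and Gao [3] proved that they do not. On a chain of $n=4L+1$ sites they constructed distributions $Q_n$ and $P_n$ with three properties:

1. $Q_n$ has a classical sampler of radius one.
2. A constant-depth local unitary circuit transports $Q_n$ to $P_n$ exactly and reversibly.
3. If $4(d+1)<L$, a classical stochastic circuit of radius $d$, applied to $Q_n$ or to any product distribution, ends at total variation distance at least $1/64$ from $P_n$.

Most of their proof concerns the third property. It computes six kernel vectors from a transition table and checks two cancellation lemmas case by case. It then factorizes the conditional laws of the source and couples them through eleven auxiliary random blocks.

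Here we prove all three properties, with the optimal constant $1/32$ in place of $1/64$. One telescoping identity reduces the chain to five parities, and the obstruction becomes a pair of equations $b_1+b_3=1$ and $b_1+b_3=0$. We then count swaps between two independent runs of the sampler. The proof needs no tables, cancellation lemmas or conditional laws. It occupies Secs. II–IV and relies on no outside result. Section V treats general lattices.

Several ingredients are known. The obstruction descends from the Greenberger–Horne–Zeilinger (GHZ) paradox [4] through the work of Barrett *et al.* [5]. The pattern of four GHZ questions and two *decoy* questions on a line is due to Meyer, Grosshans and Markham [6], and our combs are the supports of their inflated generators. The quadratic phase of Sec. III and the use of affine parities come from Bravyi, Gosset and König [7]. Le Gall, Nishimura and Rosmanis [8] proved a sampling separation on a ring with a coupling like that of Ref. [3]. Exchanging parts of independent copies is familiar from cut-and-paste arguments [9] and causal inflation [10]. What we add is the two-run count, the short route through the obstruction, and the sharp constants.

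## II. The source and target distributions in 1D

A circuit has *radius* $d$ if every output lies within distance $d$ of each input in its backward lightcone. Lightcones are read off the wiring, and ancillas count as inputs. This is the bidirectional geometric $d$-locality of Ref. [3].

Fix an odd $L$ and label the sites $0,\dots,4L$. Site $j$ carries a data bit $y_j$. For $a=0,\dots,4$, the *marked site* $aL$ also carries a question bit $q_a$. Put $x_{aL}=q_a$, and $x_j=0$ at unmarked sites. Let $e_j\in\mathbb F_2^n$ be the unit vectors, with $e_j=0$ for $j$ off the chain. Define a symmetric matrix over $\mathbb F_2$ by
$$
M_qe_j=e_{j-1}+x_je_j+e_{j+1}.\tag{1}
$$
For $u\in\ker M_q$, the integer $\sum_jx_ju_j$ is even, since modulo two it equals $u\cdot M_qu=0$. We may therefore set
$$
\lambda_q(u)=\sum_{j=0}^{n-2}u_ju_{j+1}+\frac12\sum_{j=0}^{n-1}x_ju_j \pmod 2 .\tag{2}
$$
The *winning set* of $q$ is
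$$
W_q=\{y:\ u\cdot y=\lambda_q(u)\ \text{ for all }u\in\ker M_q\}.
$$
An output $(q,y)$ *wins* if $y\in W_q$, and *loses* otherwise.

Both distributions draw $q$ uniformly from $\{0,1\}^5$. The source $Q_n$ then draws $y$ uniformly from $\operatorname{im}M_q=(\ker M_q)^\perp$. The target $P_n$ draws $y$ uniformly from $W_q$, which Sec. III shows to be nonempty. These are the distributions of Ref. [3].

For uniform $q$ and $r$, the map $(q,r)\mapsto(q,M_qr)$ samples $Q_n$. By Eq. (1) it has radius one, which proves the first property.

## III. Quantum transport

Let $\Phi_q$ apply $CZ$ on every edge and $(S^\dagger)^{x_j}$ at every site, where $S=\operatorname{diag}(1,i)$. The circuit of Ref. [3] is
$$
U=\sum_q|q\rangle\langle q|\otimes C_q,\qquad C_q=H^{\otimes n}\Phi_qH^{\otimes n}.
$$
It has five layers of on-site or nearest-neighbor gates. Each gate is undone locally by its inverse.

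The operator $\Phi_q$ is diagonal, with entries $\phi(z)=(-1)^{\sum_jz_jz_{j+1}}(-i)^{\sum_jx_jz_j}$. Expanding each edge term, and using $z_j\oplus u_j=z_j+u_j-2z_ju_j$ in each site term, gives
$$
\phi(z\oplus u)=\phi(z)\,\phi(u)\,(-1)^{z\cdot M_qu}.
$$
Write $X^u=\prod_jX_j^{u_j}$ and $Z^u=\prod_jZ_j^{u_j}$. For $u\in\ker M_q$ the identity says that $\Phi_qX^u\Phi_q^\dagger=\phi(u)X^u$, that is,
$$
C_qZ^uC_q^\dagger=(-1)^{\lambda_q(u)}Z^u .\tag{3}
$$
Hence $C_q$ maps the joint $+1$ eigenspace of these $Z^u$ onto their joint eigenspace with eigenvalues $(-1)^{\lambda_q(u)}$. The first space is spanned by the basis states in $\operatorname{im}M_q$, and the second by those in $W_q$. So $W_q$ is nonempty, and the maximally mixed state of the first space goes to that of the second. Thus
$$
U\operatorname{diag}(Q_n)\,U^\dagger=\operatorname{diag}(P_n),
$$
which proves the second property.

## IV. Classical hardness

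Call a response $f:q\mapsto y$ *locally controlled* if each bit $f_j(q)$ depends only on the question bit at the marked site nearest to $j$. That site is unique because $L$ is odd. We first show that such a response must lose somewhere. We then find two such responses inside a pair of runs of a local sampler.

### A. All-versus-nothing obstruction from two coefficients

For $a=0,\dots,4$, let the *comb* $c_a\in\mathbb F_2^n$ indicate the sites whose distance from $aL$ is even and less than $L$. The five combs partition the chain, and $aL$ is the only marked site in comb $a$. Summing Eq. (1) over a comb telescopes:
$$
M_qc_a=e_{(a-1)L}+q_ae_{aL}+e_{(a+1)L}.
$$
Also, each of the $L$ edges between $aL$ and $(a+1)L$ joins comb $a$ to comb $a+1$, and $L$ is odd. So a vector $u=\sum_av_ac_a$ behaves like $v$ on a chain of five sites. With $v_{-1}=v_5=0$, it lies in $\ker M_q$ exactly when
$$
v_{a-1}+q_av_a+v_{a+1}=0\qquad(a=0,\dots,4),\tag{4}
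$$
and then $\lambda_q(u)=\sum_av_av_{a+1}+\frac12\sum_aq_av_a \pmod 2$.

For $\alpha,\beta,\gamma\in\mathbb F_2$, Eq. (4) has the solutions
$$
\begin{aligned}
q&=(\alpha,\,1+\alpha,\,\alpha+\gamma,\,1+\gamma,\,\gamma), & v&=(1,\alpha,1,\gamma,1),\\
q&=(1,1,\beta,1,1), & v&=(1,1,0,1,1).
\end{aligned}\tag{5}
$$
In both lines $\sum_av_av_{a+1}$ is even. The integer $\sum_aq_av_a$ is $2(\alpha\vee\gamma)$ in the first line and $4$ in the second. Hence $\lambda_q(u)=\alpha\vee\gamma=\alpha+\gamma+\alpha\gamma$ in the first line, and $\lambda_q(u)=0$ in the second.

We call the six questions in Eq. (5) *hard*. They are
$$
01010,\quad 01101,\quad 10110,\quad 10001,\quad 11011,\quad 11111 .
$$
They are chosen so that no two are bitwise complements.

**Lemma 1 (Obstruction).** *Every locally controlled response loses on some hard question.*

*Proof.* Let $z_a(q)=c_a\cdot f(q)$. Every Boolean function of one bit is affine, so $z_a$ is an affine function over $\mathbb F_2$ involving only $q_{a-1},q_a,q_{a+1}$. Let $b_a$ be its coefficient of $q_2$. If $f$ wins on all hard questions, the two lines of Eq. (5) give, respectively,
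$$
z_0+z_2+z_4+\alpha z_1+\gamma z_3=\alpha+\gamma+\alpha\gamma,
\qquad
z_0+z_1+z_3+z_4=0 .
$$
A Boolean function has a unique multilinear expansion, so we may compare coefficients. In the first identity, $\gamma$ enters $z_1$ and $\alpha$ enters $z_3$ only through $q_2=\alpha+\gamma$. The coefficient of $\alpha\gamma$ therefore gives $b_1+b_3=1$. In the second identity, the coefficient of $\beta$ gives $b_1+b_3=0$. This is a contradiction. ∎

### B. Two runs of an arbitrary product source

Let $R\sim\Pi$ be a collection of independent random variables, each located at a site. Their number and their laws are unrestricted.

**Theorem 2 (Deterministic circuits).** *Let $F:R\mapsto(q(R),y(R))$ have radius $d$, where $4d<L$. Then*
$$
d_{\rm TV}\bigl(F(\Pi),P_n\bigr)\ge\frac1{32}.
$$

*Proof.* Let *block* $a$ consist of the variables within distance $d$ of $aL$. The blocks are disjoint, and $q_a$ is a function of block $a$. A data bit $y_j$ can read block $a$ only if $|j-aL|\le2d<L/2$, in which case $aL$ is the marked site nearest to $j$.

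Take two independent runs $R,R'\sim\Pi$. Call the pair *opposite* if $q(R')$ is the bitwise complement of $q(R)$. Call it *good* if it is opposite and both runs win. The five events $q_a(R)\ne q_a(R')$ are independent, and each has probability of the form $2p(1-p)\le\frac12$. Hence $\Pr[\text{opposite}]\le\frac1{32}$.

For $s\in\{0,1\}^5$, let *swap $s$* exchange block $a$ of $R$ with block $a$ of $R'$ for every $a$ with $s_a=1$. Each swap preserves the law of the pair. It also does not change whether the pair is opposite.

Fix an opposite pair and let $s$ vary. The first run outputs the question $q(R)\oplus s$, and the second outputs its complement. So each run meets every question exactly once. Its $j$th data bit depends on $s$ only through the $s_a$ of the nearest marked site, so its answers form a locally controlled response. By Lemma 1, each run loses on some hard question. The two losses occur at different $s$, because no two hard questions are complements. Thus at most $30$ of the $32$ swapped pairs are good. Averaging over the pair gives
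$$
\Pr[\text{good}]\le\frac{30}{32}\Pr[\text{opposite}]\le\frac{30}{32^2}.\tag{6}
$$

Now let $\varepsilon=d_{\rm TV}(F(\Pi),P_n)$, and let $w(q)$ be the probability that a run outputs the question $q$ and wins. Under $P_n$ this probability is $\frac1{32}$. Put $\delta_q=\max\{0,\,1-32w(q)\}\in[0,1]$. Testing the two distributions on the event $\{(q,y):\delta_q>0,\ y\in W_q\}$ gives $\sum_q\delta_q\le32\varepsilon$. Writing $\bar q$ for the complement of $q$, we get
$$
32^2\Pr[\text{good}]=\sum_q32w(q)\cdot32w(\bar q)\ \ge\ \sum_q(1-\delta_q-\delta_{\bar q})\ \ge\ 32-64\varepsilon .\tag{7}
$$
Equations (6) and (7) give $30\ge32-64\varepsilon$, so $\varepsilon\ge\frac1{32}$. ∎

**Theorem 3 (Stochastic circuits and transport).** *Let $\mathcal C$ be a classical stochastic circuit of radius $d$. If $4d<L$, then $d_{\rm TV}(\mathcal C(\Pi),P_n)\ge\frac1{32}$ for every product distribution $\Pi$. If $4(d+1)<L$, then also*
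$$
d_{\rm TV}\bigl(\mathcal C(Q_n),P_n\bigr)\ge\frac1{32}.
$$

*Proof.* A stochastic gate is a deterministic function of its inputs and an independent seed. Locate the seed at the site of any circuit input in the gate's backward lightcone. Every output affected by the seed lies in that input's forward lightcone, and so within distance $d$ of the seed. The circuit is now a deterministic map of radius $d$ on a larger product source, and Theorem 2 applies. For the second claim, precede $\mathcal C$ by the sampler of Sec. II. This gives a circuit of radius $d+1$ on a product source. ∎

This proves the third property. Classical transport from $Q_n$ to $P_n$ with error below $1/32$ needs radius $d\ge(n-1)/16-1$.

## V. From general nonlocal games to transport separations

We recall the general construction of Ref. [3]. A lattice of fixed dimension has $n$ data qubits and marked sites $p_1,\dots,p_m$. The marked sites carry questions, not necessarily binary, with a product law $\pi$. Let $U=\sum_q|q\rangle\langle q|\otimes C_q$ be a local unitary circuit of radius $\rho=O(1)$, and put
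$$
K_q=\{u:\ C_qZ^uC_q^\dagger\text{ is diagonal}\},\qquad
W_q=\{y:\ C_qZ^uC_q^\dagger|y\rangle=|y\rangle\ \text{ for all }u\in K_q\}.
$$
The source $Q$ and the target $P$ both draw $q\sim\pi$. They then draw $y$ uniformly from $K_q^\perp$ and from $W_q$, respectively.

Exact transport follows as in Sec. III. The unitary $C_q$ maps the space fixed by all $Z^u$ with $u\in K_q$ onto the space fixed by their conjugates. These spaces are spanned by the basis states in $K_q^\perp$ and in $W_q$. So $W_q$ is nonempty and $U\operatorname{diag}(Q)U^\dagger=\operatorname{diag}(P)$.

To sample $Q$ we follow Ref. [3], using matrix entries in place of a Pauli expansion. An operator is diagonal exactly when it commutes with every $Z_j$. Hence $u\in K_q$ exactly when $Z^u$ commutes with every $C_q^\dagger Z_jC_q$. Equivalently, $u$ is orthogonal to every space
$$
V_{q,j}=\operatorname{span}\{z\oplus z':\ \langle z|C_q^\dagger Z_jC_q|z'\rangle\ne0\}.
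$$
Thus $K_q^\perp=\sum_jV_{q,j}$. The operator $U^\dagger Z_jU$ acts within distance $\rho$ of $j$, so $V_{q,j}$ is supported in that ball and depends only on the questions in it. Let each site draw an independent uniform element of $V_{q,j}$, and add the results. This samples $Q$ with radius $2\rho$.

For the lower bound, call a response *locally controlled at range $2d$* if each $f_j$ depends only on questions within distance $2d$ of $j$. The all-versus-nothing assumption of Ref. [3] is that the hypothesis below holds for each fixed $d$ on all large enough lattices, with $p_*$ independent of the size.

**Theorem 4 (General transport separation).** *Let the marked sites be more than $4d$ apart. Suppose that every response that is locally controlled at range $2d$ loses on one of the distinct questions $q^1,\dots,q^k$. Put $p_*=\min_\ell\pi(q^\ell)$. Then every classical stochastic circuit $\mathcal C$ of radius $d$ and every product distribution $\Pi$ satisfy*
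$$
d_{\rm TV}\bigl(\mathcal C(\Pi),P\bigr)\ge\frac{p_*}2 .
$$

*Proof.* Make $\mathcal C$ deterministic as in Theorem 3, and let block $a$ consist of the variables within distance $d$ of $p_a$. Write $\varepsilon$ for the distance. We may assume $\varepsilon<p_*$. Then a run outputs $q^\ell$ with probability $\mu_\ell\ge p_*-\varepsilon>0$, and it loses with probability at most $\varepsilon$.

Take $k$ independent runs, and let $E$ be the event that run $\ell$ outputs $q^\ell$ for every $\ell$. Define a swap $\sigma_\ell$ as follows. For each $a$, exchange block $a$ of run $\ell$ with block $a$ of the first run $i$ such that $q^i_a=q^\ell_a$. Exchange the variables of run $\ell$ outside the blocks with those of run $1$. This swap preserves both the joint law and the event $E$.

Fix an outcome in $E$, and let $f(q^\ell)$ be the answer of run $\ell$ after $\sigma_\ell$ is applied to that outcome. The content of block $a$ in this run depends on $\ell$ only through $q^\ell_a$. The variables outside the blocks do not depend on $\ell$. So $f$ extends to a response that is locally controlled at range $2d$, and it loses on some $q^\ell$. The union bound and invariance under the swaps give
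$$
1\le\sum_\ell\Pr[\text{run }\ell\text{ loses}\mid E]
=\sum_\ell\frac{\Pr[\text{a run outputs }q^\ell\text{ and loses}]}{\mu_\ell}
\le\frac{\varepsilon}{p_*-\varepsilon}.
$$
Hence $\varepsilon\ge p_*/2$. ∎

Composing with the sampler of $Q$ gives the same bound for transport from $Q$ by circuits of radius at most $d-2\rho$.

## VI. Discussion

The separation on the chain rests on one parity: whether flipping the middle question flips an odd number of the odd-numbered data bits. The GHZ questions require that it does, and the decoy questions require that it does not. A classical sampler is exposed to this conflict because its independent blocks of randomness can be exchanged between runs.

The resulting bound is exact. The Appendix gives a circuit of radius one with error $1/32$, both for transport and for generation. It also generates $P_n$ exactly with radius $\lceil L/4\rceil$ for $L\ge3$. The least error in generating $P_n$ from a product source is therefore $1/32$ for $1\le d<L/4$, and zero for $d>L/4$.

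Our proof still uses parity checks that span the chain. It leaves open the question of Ref. [3] whether a separation exists between distributions of finite Markov length.

## Appendix: Optimality of the constants

This appendix is not needed for the separation.

At an unmarked site, $M_qu=0$ reads $u_{j-1}=u_{j+1}$. So every kernel vector is constant on each comb and comes from a solution $v$ of Eq. (4). A nonzero solution has $v_0=v_4=1$, since a zero at either end propagates. There are two cases.

- If $v_2=0$, Eq. (4) forces the second line of Eq. (5), where $\lambda_q(u)=0$.
- If $v_2=1$, write $v=(1,\alpha,1,\gamma,1)$. Then Eq. (4) says that $(q_0,q_2,q_4)=(\alpha,\alpha+\gamma,\gamma)$ and $\alpha q_1=\gamma q_3=0$. As before, $\lambda_q(u)=\alpha\vee\gamma$.

For a site $j$ in comb $1$, consider the response
$$
g(q)=(q_1\vee q_2)\,e_j+q_4\,e_{4L-1}.
$$
In the first case $u\cdot g(q)=1+1=0$. In the second, $u\cdot g(q)=\alpha(\alpha+\gamma)+\gamma=\alpha\vee\gamma$. So $g$ always wins. Since $W_q$ is a coset of $\operatorname{im}M_q$, the map $(q,r)\mapsto(q,M_qr+g(q))$ samples $P_n$ exactly.

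*The radius.* Let $L\ge3$ and $d=\lceil L/4\rceil$, so that $2d<L\le4d$. Take $j=L+2d$, and locate the random bits $q_1$ and $q_2$ at the sites $L+d$ and $2L-d$. Each is within distance $d$ of its marked site and of $j$. The exact sampler then has radius $d$.

*The error.* Take instead $j=2L-1$, and replace $q_1\vee q_2$ by $q_2$ in $g$. The same calculation shows that $g$ now loses only on $q=11011$. The transport $(q,y)\mapsto(q,y+g(q))$ from $Q_n$ and the sampler $(q,r)\mapsto(q,M_qr+g(q))$ both have radius one and error exactly $1/32$.
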